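# THE EXPONENTIAL COST OF SOLVING SEPARABLE DC PROGRAMS FROM FUNCTION VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the exact exponential order of the number of function values that a general-purpose method needs to solve a block-separable DC program on a box. Such a method must be correct for all continuous convex components, so it cannot take separability on trust. For $n$ blocks of bounded dimension with uniformly Hölder continuous components and a fixed tolerance, the logarithm of the least number of evaluations equals a mutual-information quantity up to $O(\sqrt n\log^2 n)$. A derivative-free algorithm attains this bound. For $n$ copies of one program, the base of the exponential, possibly infinite, is given by a formula involving a single block. For a smooth block with quadratic growth at finitely many minimizers, convexified by $k\|x\|^2$, we compute the base asymptotically as $k\to\infty$. For large $k$, rectangular branch and bound with the same representation needs exponentially more boxes than the optimal number of evaluations.

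**Key words:** DC programming, derivative-free optimization, oracle complexity, rate-distortion theory.

**Mathematics Subject Classification (2020):** 90C26, 90C56, 90C60, 94A34.

## 1 Introduction

A DC program asks for the global minimum of a difference $F-G$ of convex functions. The usual global methods combine outer approximation with subdivision of the feasible set (Horst and Tuy [12], Adjiman et al. [1]). Ferrer, Bagirov and Beliakov [8] proposed a derivative-free alternative based on the cutting angle method, and compared it with a prismatical algorithm by counting evaluations. Their largest test problems are sums of copies of a univariate function whose second component is not Lipschitz. Several others are put in DC form by adding and subtracting $k\|x\|^2$.

The cost of global methods grows at least exponentially with the dimension, so the base of the exponential decides which problems are within reach. For Lipschitz programs, Hansen, Jaumard and Lu [10] and Bachoc, Cesari and Gerchinovitz [2] relate the cost of an instance to an integral of its optimality gap; see also [19]. The upper and lower bounds of [2] differ by a factor exponential in the dimension. For DC programs, Pirani and Ulus [14] and Pirani [13] study how the number of cutting planes depends on the tolerance. Work on the cluster problem [6, 18] estimates the number of boxes that branch and bound creates near a minimizer. These results do not identify the best base that any method can achieve.

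In this paper we identify it for separable programs. Let $N(P,\varepsilon)$ be the least expected number of evaluations spent on a program $P$ by a method that solves every DC program on the box to tolerance $\varepsilon$, with probability at least $2/3$. We define an *information cost* $r(P,\varepsilon)$ and prove the following.

- If $P$ consists of $n$ blocks of bounded dimension with uniformly Hölder continuous components, then for fixed $\varepsilon$
$$\log N(P,\varepsilon)=r(P,\varepsilon)+O(\sqrt n\log^2n).$$
The blocks may all be different. We also obtain the trade-off between evaluations of $F$ and of $G$ (Theorems 4.1 and 6.1).
- For $n$ copies of one such block there is a sharp threshold $r^*$, determined by that block. For large $n$ and $R<r^*$, a budget of $e^{nR}$ evaluations cannot guarantee an error below some positive multiple of $n$. For $R>r^*$ it guarantees the error $\exp(-n^{1/3})$ (Corollary 6.1).
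- Suppose that the block objective $\varphi$ on $[0,1]^d$ has a Lipschitz gradient and quadratic growth at finitely many global minimizers. For the representation with second component $k\|x\|^2$,
$$e^{r^*}\sim\sup_{T>0}\Big(\frac{2k}{\pi T}\Big)^{d/2}\int_{[0,1]^d}e^{-(\varphi(x)-\min\varphi)/T}dx\qquad(k\to\infty).$$
For large $k$, rectangular subdivision loses a factor of at least $1.46$ per variable (Theorems 7.1 and 7.2).

The information cost is modelled on Shannon's rate-distortion function [17], and the upper bound is a relative of the type covering lemma [3]. The link between relative entropy and convex hulls of random points goes back to Dyer, Füredi and McDiarmid [7]. Here the error allowed per block tends to zero, the blocks differ, and two coverings must work together at every point. We handle this with a fixed point argument taken from equilibrium theory [5].

Section 2 fixes the model and collects the tools. The information cost is introduced in Section 3, and Section 4 shows that it bounds the cost of every method from below. Section 5 describes the algorithm, whose complexity is established in Section 6. Section 7 treats test problems, and Section 8 contains concluding remarks.

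## 2 Preliminaries

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm.

**Definition 2.1** *A DC program on $D=[0,1]^m$ is a pair $P=(F,G)$ of continuous convex functions on $D$. We write $\Phi=F-G$ and $\Phi^*=\min_D\Phi$. The program is block-separable with parameters $(n,d,\gamma,K)$ if*
$$F(x)=\sum_{i=1}^nf_i(x_i),\qquad G(x)=\sum_{i=1}^ng_i(x_i),\qquad x_i\in[0,1]^{d_i},\quad d_i\le d,$$
*where all $f_i,g_i$ are convex and Hölder continuous with exponent $\gamma\in(0,1]$ and constant $K\ge1$. The sum of $n$ copies of $P$ in separate variables is denoted by $P^n$.*

**Definition 2.2** *An $\varepsilon$-method is a possibly randomized procedure that adaptively requests values of $F$ and $G$ at points of $D$. On every DC program, with probability at least $2/3$, it must return a point $\bar x$ at which it has evaluated both components and for which $\Phi(\bar x)\le\Phi^*+\varepsilon$. The infimum over all $\varepsilon$-methods of the expected total number of evaluations on $P$ is denoted by $N(P,\varepsilon)$.*

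A *cut* of $F$ is an affine function $\ell$ with $\ell\le F$ on $D$. For a finite set $B\subset D$, let $G^B(x)$ be the least value of $\sum_y\theta_yG(y)$ over all representations $x=\sum_y\theta_yy$ as a convex combination of points of $B$. We put $G^B(x)=+\infty$ if there is no such representation. Since $G^B\ge G$, a finite set $\mathcal L$ of cuts gives the lower bound
$$\beta(\mathcal L,B):=\inf_{x\in D}\Big(\max_{\ell\in\mathcal L}\ell(x)-G^B(x)\Big)\le\Phi^*.\tag{1}$$

Cuts can be obtained from values. Let $1/h$ be an integer, let $\Gamma=D\cap h\mathbb Z^m$, and let $\Gamma^\circ$ be the set of grid points interior to $D$. For $z\in\Gamma^\circ$ put
$$p_j^\pm=\pm\frac{F(z\pm he_j)-F(z)}h,\qquad \sigma(z)=\sum_{j=1}^m(p_j^+-p_j^-),$$
$$\ell_z(x)=F(z)+\langle p^-,x-z\rangle-\sigma(z).\tag{2}$$
This uses $2m+1$ values of $F$. If $F$ is separable, then $\ell_z(x)=\sum_i\ell_{i,z_i}(x_i)$, where $\ell_{i,z_i}$ is formed in the same way from $f_i$.

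**Lemma 2.1** *Each $\ell_z$ is a cut. If $\omega$ is the modulus of continuity of $F$ and $\tau=h^{1/3}\le1/8$, then*
$$F-\max_{z\in\Gamma^\circ}\ell_z\le2\omega(2\sqrt m\,\tau)+16m\,\omega(1)\tau\quad\text{on }D.$$

*Proof.* A subgradient $p$ at $z$ satisfies $p^-\le p\le p^+$. Hence the tangent function $t_z(x)=F(z)+\langle p,x-z\rangle$ satisfies $t_z-2\sigma(z)\le\ell_z\le t_z$ on $D$.

It remains to find, for each $x$, a point $z$ at which $\sigma(z)$ and $F(x)-t_z(x)$ are small. By symmetry assume $x\in[0,1/2]^m$, and consider the grid points with $z-x\in[\tau,2\tau]^m$. Each grid line of this set in direction $j$ has at least $\tau/(2h)$ points. The sum of $p_j^+-p_j^-$ along it telescopes, and by convexity is at most $4\omega(1)/\tau$. So one of these points has $\sigma(z)\le8m\,\omega(1)\tau$. Since $2z-x\in D$,
$$F(x)-t_z(x)\le F(x)-2F(z)+F(2z-x)\le2\omega(2\sqrt m\,\tau).\qquad\square$$

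*Rounding* a point $y$ means replacing each coordinate at random by a neighbouring multiple of $h$, so that the mean is preserved. The result lies in $\Gamma$, within distance $\sqrt m\,h$ of $y$. In particular $G^\Gamma\to G$ uniformly as $h\to0$.

We write $I$ for mutual information, $\mathrm{KL}$ for relative entropy and $\mathsf h$ for differential entropy. The following facts are standard [15].

- **(I1)** Processing $W$ does not increase $I(X;W)$. If $W$ takes $M$ values, then $I(X;W)\le\log M$.
- **(I2)** $I(X;W)$ is convex in the kernel that generates $W$ from $X$, and $\mathrm{KL}$ is jointly convex.
- **(I3)** If the $X_i$ are independent, then $\sum_iI(X_i;W)\le I(X;W)$. If each $W_i$ is generated from $X_i$ with independent randomness, then $I(X;W)\le\sum_iI(X_i;W_i)$.
- **(I4)** $I(X;W)\le\mathbb E\,\mathrm{KL}(P_{W|X}\|Q)$ for every probability measure $Q$, with equality when $Q$ is the law of $W$.
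- **(I5)** If $X,W\in\mathbb R^d$ and $\mathsf h(X)$ is finite, then $I(X;W)\ge\mathsf h(X)-\frac d2\log\big(\frac{2\pi e}d\,\mathbb E\|X-W\|^2\big)$.

**Theorem 2.1** ([11, 4]) *Let $Q$ be a probability measure on $\mathbb R^{m+1}$ and $0<\alpha\le1$. Every set of full measure contains a subset of at most $C_0m\alpha^{-1}\log(2/\alpha)$ points that meets each open or closed halfspace of measure at least $\alpha$. The constant $C_0$ is absolute.*

We apply this theorem to points $(y,G(y))$, and to cuts identified with their coefficient vectors.

## 3 The information cost of a DC program

**Definition 3.1** *A pair $(R_1,R_2)$ is $\varepsilon$-sufficient for $P$ if from every random point $X\in D$ one can generate a random cut $\ell$ of $F$ and a random point $Y\in D$ such that*
$$\mathbb E[Y\mid X]=X,\quad I(X;\ell)\le R_1,\quad I(X;Y)\le R_2,\quad \mathbb E[\ell(X)-G(Y)]\ge\Phi^*-\varepsilon.$$
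*The information cost $r(P,\varepsilon)$ is the infimum of all $R$ for which $(R,R)$ is $\varepsilon$-sufficient. We put $r^*(P)=\sup_{\varepsilon>0}r(P,\varepsilon)$.*

**Lemma 3.1** *If $\beta(\mathcal L,B)\ge\Phi^*-\varepsilon$, then $(\log|\mathcal L|,\log|B|)$ is $\varepsilon$-sufficient. The function $r(P,\cdot)$ is finite, nonincreasing and convex on $(0,\infty)$, and hence continuous.*

*Proof.* Let $\ell$ be the first cut of $\mathcal L$ that is largest at $X$. Draw $Y\in B$ with the weights that define $G^B(X)$. The first assertion then follows from (I1). Finiteness follows by using a fine grid and Lemma 2.1. Monotonicity is clear, and convexity follows from (I2) by mixing kernels. $\square$

For a separable program the definition reduces to the blocks.

**Lemma 3.2** *Let $P$ be block-separable. The pair $(R_1,R_2)$ is $\varepsilon$-sufficient if and only if, for all random points $X_i\in[0,1]^{d_i}$, there are random cuts $\ell_i$ of $f_i$ and random points $Y_i\in[0,1]^{d_i}$ with $\mathbb E[Y_i\mid X_i]=X_i$ and*
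$$\sum_iI(X_i;\ell_i)\le R_1,\quad\sum_iI(X_i;Y_i)\le R_2,\quad\sum_i\mathbb E[\ell_i(X_i)-g_i(Y_i)]\ge\Phi^*-\varepsilon.\tag{3}$$
*Moreover, $r(P^n,\varepsilon)=n\,r(P,\varepsilon/n)$ for every DC program $P$.*

*Proof.* Suppose that the pair is sufficient. Take the $X_i$ independent, and obtain $\ell$ and $Y$ from $X=(X_1,\dots,X_n)$. Let $Y_i$ be the blocks of $Y$, and let $\ell_i$ be the highest cut of $f_i$ whose slope is the $i$-th block of the slope of $\ell$. Then $\sum_i\ell_i\ge\ell$, and (3) follows from (I1) and (I3). Conversely, given any $X$, apply the kernels in (3) independently to its blocks and use (I3).

This equivalence does not use Hölder continuity, so it applies to $P^n$. Treating each $X_i$ separately gives $r(P^n,\varepsilon)\le n\,r(P,\varepsilon/n)$. For the reverse inequality, give all $X_i$ the same law, average the $n$ kernels in (3), and use (I2). $\square$

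## 4 A lower bound for all methods

This section does not assume separability.

**Theorem 4.1** *Suppose that an $\varepsilon$-method makes on $P$, in expectation, at most $N_1\ge1$ evaluations of $F$ and at most $N_2\ge1$ evaluations of $G$. Put $R_j=\log(C_1mN_j\log(2N_j))$, where $C_1$ is a suitable absolute constant. Then $(R_1,R_2)$ is $(\varepsilon+\eta)$-sufficient for every $\eta>0$.*

*Proof.* We first attach a cut to each $y\in D$, including points where $F$ has no subgradient. Let $E_y$ be the face of $D$ whose relative interior contains $y$. Let $t_y$ be the affine function of least slope that supports $F|_{E_y}$ at $y$. Fix an affine function that vanishes on $E_y$ and is positive on $D\setminus E_y$. By continuity and compactness, subtracting a large integer multiple of it from $t_y-\eta$ gives a cut. We take the least nonnegative such multiple and call the cut $c_y$. Thus $c_y=t_y-\eta$ on $E_y$.

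Run the method on $P$. Let $\nu_1$ be the expected counting measure of the cuts $c_y$ over the points where $F$ is evaluated. Let $\nu_2$ be that of the pairs $(y,G(y))$ over the points where $G$ is evaluated. Their masses are at most $N_1$ and $N_2$. Theorem 2.1 gives sets $\mathcal L$ and $B$, of sizes at most $e^{R_1}$ and $e^{R_2}$, such that $\mathcal L$ meets every halfspace of $\nu_1$-mass at least $1/3$, and the graph of $G$ over $B$ meets every halfspace of $\nu_2$-mass at least $1/3$. By Lemma 3.1 it is enough to show that $\beta(\mathcal L,B)\ge\Phi^*-\varepsilon-\eta$.

Suppose that this fails at $x$, and put $a=\max_{\ell\in\mathcal L}\ell(x)+\eta$. By linear programming duality there is an affine function $b$ with $b\le G$ on $B$ and $a-b(x)<\Phi^*-\varepsilon$. Define $\widetilde G=\max\{G,b\}$ and
$$\widetilde F(y)=\min\{\theta a+(1-\theta)F(y'):\ \theta\in[0,1],\ y'\in D,\ \theta x+(1-\theta)y'=y\}.$$
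The function $\widetilde F$ is finite, convex and lower semicontinuous on a polytope, so it is continuous [16, Theorems 10.2 and 20.5]. The DC program $\widetilde P=(\widetilde F,\widetilde G)$ has minimum below $\Phi^*-\varepsilon$.

If $\widetilde F(y)<F(y)$, the minimum is attained with $\theta>0$. Then $x\in E_y$, and we may take $y'\in E_y$. Since $F(y)\le\theta t_y(x)+(1-\theta)F(y')$, we obtain $t_y(x)>a$, that is, $c_y(x)>a-\eta$.

A run on $P$ that sees no changed value is also a run on $\widetilde P$. There it fails, because any point it returns has value at least $\Phi^*$. Such runs have probability at most $1/3$, and so
$$\nu_1\{\ell:\ell(x)>a-\eta\}+\nu_2\{(y,t):b(y)>t\}\ge2/3.$$
One of these halfspaces has mass at least $1/3$. But the first misses $\mathcal L$ and the second misses the graph of $G$ over $B$, a contradiction. $\square$

## 5 The proposed algorithm

The algorithm uses separability only to predict values and to choose where to evaluate. Its stopping test uses true values and is valid for every DC program.

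**Algorithm 5.1**

*Input:* a tolerance $\varepsilon>0$, a division of the variables into $n$ blocks, a mesh $h$, and budgets $n_1,n_2$.

**Step 0. (Tabulation)** Let $x^{[i]}$ denote $x$ with all blocks except the $i$-th set to zero. Evaluate $F$ and $G$ at all points $x^{[i]}$ with $x\in\Gamma$. On $\Gamma$ put $\widehat F(x)=\sum_iF(x^{[i]})-(n-1)F(0)$, and define $\widehat G$ likewise.

**Step 1. (Design)** Choose $Z\subset\Gamma^\circ$ and $B\subset\Gamma$ with $|Z|\le n_1$ and $|B|\le n_2$ so as to maximize $\beta(\{\ell_z\}_{z\in Z},B)$, computed from the predicted values $\widehat F,\widehat G$. Choose a minimizer $\bar x$ of $\widehat F-\widehat G$ on $\Gamma$.

**Step 2. (Verification)** Evaluate $F$ at the points needed in (2) for $z\in Z$, evaluate $G$ on $B$, and evaluate both at $\bar x$. Compute $\beta$ from these true values. If $\Phi(\bar x)-\beta\le\varepsilon$, return $\bar x$.

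**Step 3. (Safeguard)** Otherwise evaluate $F$ and $G$ on the full grids of mesh $h/2,h/4,\dots$ until the best grid point is within $\varepsilon$ of the bound (1) for the full grid. Return that point.

By (1) and Lemma 2.1, this is a deterministic $\varepsilon$-method for any input parameters. If no budgets are supplied, we take $n_1=n_2$ to be the least number for which the predicted gap is at most $\varepsilon$, and go to Step 3 if there is none. On a separable program all predictions are exact.

## 6 Complexity of the algorithm

Let $P$ be block-separable with parameters $(n,d,\gamma,K)$. In this section $C$ denotes constants depending only on $d$ and $\gamma$. We begin with an estimate that allows no loss in the threshold.

**Lemma 6.1** *For $i=1,\dots,n$, let $q_i$ and $w_i$ be probability vectors on a finite set, and let $t_i$ be a real function on that set. Suppose that all entries of the $q_i$ are at least $e^{-A}$, where $A\ge1$. Then*
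$$\Big(\bigotimes_iq_i\Big)\Big\{\sum_it_i\ge\sum_i\mathbb E_{w_i}t_i\Big\}\ge\exp\Big(-\sum_i\mathrm{KL}(w_i\|q_i)-CA\sqrt n\log(2n)\Big).$$

*Proof.* Let $w_i'$ be $(1-1/n)w_i$ plus a mass $1/n$ at a maximizer of $t_i$. Write $w$ and $w'$ for the product measures. Put $S=\sum_i(\max t_i-t_i)\ge0$ and $s=\mathbb E_wS$. The event in question is $\mathcal E=\{S\le s\}$. Since $\mathbb E_{w'}S=(1-1/n)s$, Markov's inequality gives $w'(\mathcal E)\ge1/n$. This also holds when $s=0$.

Put $\iota_i=\log(w_i'/q_i)$ and $\iota=\sum_i\iota_i$, and take expectations under $w'$. By convexity, $\mathbb E\iota\le\sum_i\mathrm{KL}(w_i\|q_i)+A$. We have $\iota_i\le A$, and $\mathbb E\iota_i^2\le A^2+1$ because $u\log^2u\le1$ on $(0,1]$.

Let $\theta=1/(A\sqrt n)$. The inequality $e^u\le1+u+u^2$ for $u\le1$ gives $\mathbb Ee^{\theta\iota}\le\exp(\theta\mathbb E\iota+2)$. Hence $w'\{\iota>\mathbb E\iota+\tau\}\le1/(2n)$ for $\tau=A\sqrt n\,(2+\log(2n))$. Changing measure on the rest of $\mathcal E$ shows that its $\bigotimes_iq_i$-measure is at least $e^{-\mathbb E\iota-\tau}/(2n)$. $\square$

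Now fix $0\le\varepsilon\le nK$, $0<\eta\le1$ and an $\varepsilon$-sufficient pair $(R_1,R_2)$. Put
$$L=\log(2nK/\eta),\qquad\delta=\eta/(5n).$$
By Lemma 2.1 there is a mesh $h\ge e^{-CL}$ such that, in every block,
$$\max_z\ell_{i,z}\ge f_i-\delta,\qquad K(\sqrt d\,h)^\gamma\le\delta.\tag{4}$$
The block grids $\Gamma_i^\circ\subset\Gamma_i$ have at most $M=(1+1/h)^d\le e^{CL}$ points.

Let $\mathcal Q$ be the set of families $q=(q_i,q_i')_{i\le n}$ of probability vectors on $\Gamma_i^\circ$ and $\Gamma_i$ whose entries are all at least $1/(2nM)$. For $x\in D$, let $\mathcal W(x)$ be the set of families $w=(u_i,v_i)_{i\le n}$ of probability vectors on the same sets such that $v_i$ has mean $x_i$. Both sets are nonempty, compact and convex. Define
$$a(x,w)=\sum_i\sum_zu_i(z)\ell_{i,z}(x_i),\qquad b(w)=\sum_i\sum_yv_i(y)g_i(y).$$

The next lemma is the main step. It shows that a two-parameter family of product measures serves all points of $D$.

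**Lemma 6.2** *Let $\Lambda$ be the probability simplex in $\mathbb R^3$. There is a map $\lambda\mapsto q^\lambda$ from $\Lambda$ to $\mathcal Q$, with Lipschitz constant at most $e^{CL}$, with the following property. For every $x\in D$ there are $\lambda\in\Lambda$ and $w\in\mathcal W(x)$ such that, with $q=q^\lambda$,*
$$a(x,w)-b(w)\ge\Phi^*-\varepsilon-\tfrac35\eta,$$
$$\sum_i\mathrm{KL}(u_i\|q_i)\le R_1+2,\qquad\sum_i\mathrm{KL}(v_i\|q_i')\le R_2+2.$$

*Proof.* We first move (3) to the grids. By (4) and the minimax theorem, for every cut $\ell_i$ of $f_i$ some convex combination of the $\ell_{i,z}$ is at least $\ell_i-\delta$ on the block. Draw $z$ with the weights of this combination, taking the weight vector of least norm. Also round $Y_i$. By (I1), (3) then holds with grid cuts and grid points, and with $\alpha=\Phi^*-\varepsilon-\frac25\eta$ in place of $\Phi^*-\varepsilon$. In this version we may assume $R_1,R_2\le n\log M$.

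Consider the vector
$$\mathbf e(x,q,w)=\Big(\alpha-a(x,w)+b(w),\ \ \sum_i\mathrm{KL}(u_i\|q_i)-R_1-1,\ \ \sum_i\mathrm{KL}(v_i\|q_i')-R_2-1\Big).$$
Its coordinates are continuous and jointly convex in $(q,w)$. They are bounded in absolute value by $e^{CL}$, because the difference quotients in (2) are bounded by $K/h$.

Let $\mu$ be a finitely supported probability measure on $D$. The grid version of (3), applied to its marginals, gives an element $w(x)\in\mathcal W(x)$ for each $x$ in its support. Let $q$ consist of the output laws of these kernels, each mixed with the uniform law with weight $1/(2n)$. This mixing increases each relative entropy by at most $1/n$. By (I4), all three coordinates of $\int\mathbf e(x,q,w(x))\,d\mu$ are nonpositive.

Fix $\lambda\in\Lambda$ and put
$$\psi_x(q)=\min_{w\in\mathcal W(x)}\langle\lambda,\mathbf e(x,q,w)\rangle .$$
This function is continuous and convex on $\mathcal Q$. We have shown that $\min_q\int\psi_x(q)\,d\mu\le0$ for every finitely supported $\mu$. By the minimax theorem, any finitely many of the compact sets $\{\psi_x\le0\}$ have a common point. So there is $q^\lambda\in\mathcal Q$ with
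$$\psi_x(q^\lambda)\le0\quad\text{for all }x\in D.\tag{5}$$

Divide $\Lambda$ regularly into triangles whose $\ell_1$-diameter, multiplied by $\sup\|\mathbf e\|_\infty$, is at most $\eta/5$. A diameter of order $e^{-CL}$ suffices. Keep the choices $q^\lambda$ only at the vertices, and extend them affinely to each triangle. The resulting map does not depend on $x$ and has the required Lipschitz constant.

Now fix $x$. At each vertex $\lambda$, use (5) to choose $w^\lambda\in\mathcal W(x)$ such that $\bar{\mathbf e}(\lambda):=\mathbf e(x,q^\lambda,w^\lambda)$ satisfies $\langle\lambda,\bar{\mathbf e}(\lambda)\rangle\le0$. Extend $w^\lambda$ and $\bar{\mathbf e}(\lambda)$ affinely to each triangle. By convexity and the choice of the diameter,
$$\mathbf e(x,q^\lambda,w^\lambda)\le\bar{\mathbf e}(\lambda)\ \text{ coordinatewise},\qquad\langle\lambda,\bar{\mathbf e}(\lambda)\rangle\le\eta/5\qquad(\lambda\in\Lambda).$$
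By Brouwer's theorem, some $\lambda$ equals the Euclidean projection of $\lambda+\bar{\mathbf e}(\lambda)$ onto $\Lambda$. At this point $\langle\lambda'-\lambda,\bar{\mathbf e}(\lambda)\rangle\le0$ for all $\lambda'\in\Lambda$. Taking for $\lambda'$ the three unit vectors shows that every coordinate of $\bar{\mathbf e}(\lambda)$ is at most $\eta/5$. This gives the three inequalities. $\square$

**Proposition 6.1** *There are $Z\subset\Gamma^\circ$ and $B\subset\Gamma$ with $\beta(\{\ell_z\}_{z\in Z},B)\ge\Phi^*-\varepsilon-\frac35\eta$ and*
$$\log|Z|\le R_1+CL\sqrt n\log(2n),\qquad\log|B|\le R_2+CL\sqrt n\log(2n).$$

*Proof.* The entries of $q^\lambda$ are at least $e^{-CL}$ and are $e^{CL}$-Lipschitz in $\lambda$. Hence there is a set $\Lambda'\subset\Lambda$ of at most $e^{CL}$ points such that each $\lambda$ has a $\lambda'\in\Lambda'$ with $q^{\lambda'}\ge(1-\frac1{2n})q^\lambda$ entrywise.

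Let $Q_1$ and $Q_2$ be the averages over $\Lambda'$ of the corresponding product measures on $\Gamma^\circ$ and $\Gamma$. For every $q=q^\lambda$ we have $Q_1\ge e^{-CL}\bigotimes_iq_i$ and $Q_2\ge e^{-CL}\bigotimes_iq_i'$. Put $\alpha_j=\exp(-R_j-CL\sqrt n\log(2n))$, with $C$ large enough for the estimates below. Apply Theorem 2.1 with $\alpha_1$ to the law of $\ell_z$ under $Q_1$, and with $\alpha_2$ to the law of $(y,G(y))$ under $Q_2$. This gives sets $Z$ and $B$ of the stated sizes.

Fix $x\in D$, take $\lambda$ and $w$ from Lemma 6.2, and write $a=a(x,w)$, $b=b(w)$. Lemma 6.1 with $t_i(z)=\ell_{i,z}(x_i)$ shows that the halfspace $\{\ell:\ell(x)\ge a\}$ has measure at least $\alpha_1$. Thus $\max_{z\in Z}\ell_z(x)\ge a$.

Next take any closed halfspace $\{(y,t):\langle s,y\rangle+s_0t\ge c\}$ containing $(x,b)$. Apply Lemma 6.1 with $t_i(y)=\langle s_i,y\rangle+s_0g_i(y)$. Since $\sum_i\mathbb E_{v_i}t_i=\langle s,x\rangle+s_0b\ge c$, the halfspace has measure at least $\alpha_2$. It therefore meets the graph of $G$ over $B$. By separation, $(x,b)$ lies in the convex hull of that graph, so $G^B(x)\le b$.

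The expression in (1) is thus at least $a-b$ at $x$, and Lemma 6.2 completes the proof. $\square$

**Theorem 6.1** *Let $P$ be block-separable with parameters $(n,d,\gamma,K)$, and let $0<\varepsilon\le nK$.*

*(a) Let $(R_1,R_2)$ be $\varepsilon$-sufficient and $0<\eta\le1$. With tolerance $\varepsilon+\eta$ and suitable mesh and budgets, Algorithm 5.1 makes on $P$ at most $e^{R_1+\Delta}$ evaluations of $F$ and at most $e^{R_2+\Delta}$ evaluations of $G$, where $\Delta=C\sqrt n\log(2n)\log(2nK/\eta)$.*

*(b) We have*
$$\big|\log N(P,\varepsilon)-r(P,\varepsilon)\big|\le C\sqrt n\,\log(2n)\,\log\frac{2nK}{\min\{\varepsilon,1\}}.$$
*The upper bound is attained by Algorithm 5.1 without supplied budgets, with a mesh depending only on $n,d,\gamma,K,\varepsilon$.*

*Proof.* (a) Use the mesh (4), and take as budgets the size bounds of Proposition 6.1. Then $\beta\ge\Phi^*-\varepsilon-\frac35\eta$. By (4), $\Phi(\bar x)\le\Phi^*+\frac25\eta$. The algorithm therefore stops in Step 2, after at most $nM+(2m+1)n_1+1$ evaluations of $F$ and $nM+n_2+1$ evaluations of $G$.

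(b) Take $\eta=\min\{\varepsilon,1\}/(2n)$. The full grids and Lemma 3.1 give $r(P,\varepsilon/2)\le n\log M\le CnL$. By convexity,
$$r(P,\varepsilon-\eta)\le r(P,\varepsilon)+\frac{2\eta}\varepsilon\,r(P,\varepsilon/2)\le r(P,\varepsilon)+CL.\tag{6}$$
Part (a), with $\varepsilon-\eta$ in place of $\varepsilon$, now gives the upper bound. The budgets that the algorithm chooses itself are no larger than those used there.

Theorem 4.1 and the continuity of $r(P,\cdot)$ give
$$r(P,\varepsilon)\le\log\big(C_1mN\log(2N)\big),\qquad N=N(P,\varepsilon).\tag{7}$$
Since $\log N\le CnL$, this is the lower bound. $\square$

**Corollary 6.1** *Let $P$ be a DC program on $[0,1]^d$ with Hölder continuous components. Then $\frac1n\log N(P^n,\delta n)\to r(P,\delta)$ for every $\delta>0$. If $\exp(-n^{1/3})\le\varepsilon_n=o(n)$, in particular if $\varepsilon_n$ is constant, then*
$$\lim_{n\to\infty}\frac1n\log N(P^n,\varepsilon_n)=r^*(P)\in[d\log2,\infty].$$

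*Proof.* In both cases the error in Theorem 6.1(b) is $o(n)$; we may enlarge $K$ so that $\delta\le K$. Now apply $r(P^n,\varepsilon)=n\,r(P,\varepsilon/n)$. Finally, if $X$ is uniform on the vertices of the cube, then $\mathbb E[Y\mid X]=X$ forces $Y=X$. Hence $r^*(P)\ge d\log2$. $\square$

At a tolerance proportional to the dimension, separability can be weakened. The next result covers chained objectives such as [8, Problem 10.10].

**Corollary 6.2** *Fix $b$, $K$, $\gamma$ and $\delta>0$. Let $F$ and $G$ each be a sum of convex terms, one for each set of $b$ consecutive variables, with Hölder exponent $\gamma$ and constant $K$. Then $\log N(P,\delta m)=r(P,\delta m)+o(m)$ as $m\to\infty$, uniformly over such programs.*

*Proof.* Divide the variables into consecutive blocks of length $d$, the last possibly shorter. Replace each term that involves more than one block by its value at $0$. This gives a block-separable program $P_0$ whose components are within $\rho=O(m/d)$ of those of $P$. Lowering cuts by $\rho$ transfers sufficiency, and bounds of the form $\beta\ge\Phi^*-\varepsilon$, from either program to the other at an additional tolerance $4\rho$. One fixed large $d$ and a fixed mesh show that $r(P,\delta m/2)=O(m)$.

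Put $\varepsilon_1=\delta m-8\rho-2$. Transfer to $P_0$, apply Proposition 6.1 with $\eta=1$, and transfer back. For fixed large $d$ this gives $\exp(r(P,\varepsilon_1)+o(m))$ cuts and points for $P$ with $\beta\ge\Phi^*-\delta m+1$.

For each such cut $\ell$ and a fine enough mesh, Lemma 2.1 shows that the convex sets $\{x\in D:\ell_z(x)<\ell(x)-1\}$ have no common point. By Helly's theorem, at most $m+1$ of the $\ell_z$ can replace $\ell$ with a loss of $1$. Step 2 with these points and a minimizer of $\Phi$, followed by Step 3, is a $\delta m$-method. Hence $\log N(P,\delta m)\le r(P,\varepsilon_1)+o(m)$.

As in (6), $r(P,\varepsilon_1)\le r(P,\delta m)+O(1+m/d)$. Since $d$ is arbitrary, the upper bound follows. The lower bound follows from (7), which holds for every DC program. $\square$

## 7 Rates for test problems

Let $\varphi=f-g$ be a block objective on $[0,1]^d$, with minimum $\varphi^*$ and set of global minimizers $X^*$. Throughout this section we assume that, for some $c>0$,
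$$X^*\text{ is finite},\qquad\varphi(x)-\varphi^*\ge c\,\mathrm{dist}(x,X^*)^2.\tag{8}$$
If $\nabla f$ is $a_f$-Lipschitz, $\mathbb E[Y\mid X]=X$, and $\ell$ is the tangent of $f$ at $Y$, then $I(X;\ell)\le I(X;Y)$ and
$$\mathbb E[\ell(X)-g(Y)]=\mathbb E\varphi(Y)-\mathbb E\langle\nabla f(Y)-\nabla f(X),Y-X\rangle\ge\mathbb E\varphi(Y)-a_f\,\mathbb E\|Y-X\|^2.\tag{9}$$

### 7.1 Non-Lipschitz objective functions

**Proposition 7.1** *If (8) holds and $\nabla f$ is Lipschitz, then $r^*(f,g)<\infty$.*

*Proof.* Given $X$, put $\sigma^2=\mathbb E\,\mathrm{dist}(X,X^*)^2$. If $\sigma=0$, take $Y=X$, so that $I(X;Y)\le\log|X^*|$.

Otherwise round $X$ to a grid of mesh between $\kappa\sigma/2$ and $\kappa\sigma$, where $\kappa\le1/(2\sqrt d)$ is a small constant. The result $Y$ satisfies $\sigma^2/4\le\mathbb E\,\mathrm{dist}(Y,X^*)^2\le9\sigma^2/4$. The right side of (9) is at least $\varphi^*+(c/4-a_fd\kappa^2)\sigma^2\ge\varphi^*$. By (I4),
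$$I(X;Y)\le\frac94+\log\sum_{y\text{ in the grid}}e^{-\mathrm{dist}(y,X^*)^2/\sigma^2}.$$
The sum is bounded in terms of $|X^*|$, $d$ and $\kappa$. $\square$

One family in [8, Problem 10.4] consists of copies of $f(x)=|2-x|^3$, $g(x)=-a\sqrt{x-1}$ on $[1,3]$, with $a=0.9$ or $a=1.5$. The objective increases on $[2,3]$. With $t=x-1\in(0,1)$, its critical points solve $\sqrt t\,(1-t)^2=a/6$, which has two simple roots. Its local minimizers are therefore $x=1$, where it grows like a square root, and one nondegenerate interior point. So (8) holds. At every fixed tolerance, the sum of $n$ copies needs $(e^{r^*}+o(1))^n$ evaluations, where $2\le e^{r^*}<\infty$.

### 7.2 Quadratic convexification

Let $\nabla\varphi$ be $a$-Lipschitz, and for $k\ge a$ let $P_k=(\varphi+k\|x\|^2,\ k\|x\|^2)$. Put
$$\mathcal Z(T)=\int_{[0,1]^d}e^{-(\varphi(x)-\varphi^*)/T}dx,\qquad\Theta=\sup_{T>0}\ (\pi T)^{-d/2}\mathcal Z(T).$$
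By (8), $0<\Theta<\infty$.

**Theorem 7.1** *If (8) holds and $\nabla\varphi$ is Lipschitz, then $e^{r^*(P_k)}=(1+o(1))(2k)^{d/2}\,\Theta$ as $k\to\infty$.*

*Proof. Lower bound.* Fix $T$. Give $X$ the density $e^{-(\varphi-\varphi^*)/T}/\mathcal Z(T)$, and put $s=\mathbb E\varphi(X)-\varphi^*$. Applying $u\ge1+\log u$ with $u=2s/(dT)$ gives
$$\mathsf h(X)=\log\mathcal Z(T)+\frac sT\ge\log\mathcal Z(T)+\frac d2\log\frac{2es}{dT}.\tag{10}$$
Let $(R,R)$ be $\delta$-sufficient, with associated $\ell$ and $Y$. If $W$ minimizes $f-\ell$ on the cube, strong convexity gives $f(x)-\ell(x)\ge(k-a/2)\|x-W\|^2$. Also $\mathbb E[g(Y)-g(X)]=k\,\mathbb E\|Y-X\|^2$. Hence
$$(k-a/2)\big(\mathbb E\|X-W\|^2+\mathbb E\|X-Y\|^2\big)\le s+\delta.$$
One of the two expectations is at most $(s+\delta)/(2k-a)$. Apply (I1), (I5) and (10), and let $\delta\to0$. This gives
$$e^{r^*(P_k)}\ge\Big(\frac{2k-a}{\pi T}\Big)^{d/2}\mathcal Z(T)\quad\text{for every }T>0.$$

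*Upper bound.* Fix $\eta>0$. Let $\xi$ be a standard Gaussian vector conditioned on $[-A,A]^d$, with $A$ so large that $\mathsf h(\xi)\ge\frac d2\log(2\pi e)-\eta$. Given any $X$, put $s=\mathbb E\varphi(X)-\varphi^*$. If $s=0$, take $Y=X$ as before. Otherwise put
$$v=\frac s{d(2k+2a)},\qquad T=2(2k+3a)v.$$
For large $k$ we have $v\le1$, uniformly in $X$. If $X+\sqrt v\,[-A,A]^d$ lies in the cube, put $Y=X+\sqrt v\,\xi$. If not, obtain $Y$ by rounding $X$ to a grid of mesh between $\sqrt v/2$ and $\sqrt v$.

Then $\mathbb E[Y\mid X]=X$ and $\mathbb E\|Y-X\|^2\le dv$, so $|\mathbb E\varphi(Y)-\mathbb E\varphi(X)|\le adv/2$. It follows that the right side of (9), with $a_f=2k+a$, is at least $\varphi^*$. It also follows that $\mathbb E\varphi(Y)-\varphi^*\le dT/2$.

Let $\Sigma$ be the set of grid points within $(A+1)\sqrt v$ of the boundary. On the cube consider the finite measure
$$Q(dy)=e^{-(\varphi(y)-\varphi^*)/T}\Big(v^{-d/2}e^{-\mathsf h(\xi)}dy+\text{counting measure on }\Sigma\Big),$$
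of total mass $|Q|$. In both cases of the construction, $\mathrm{KL}(P_{Y|X}\|Q)\le\mathbb E[\varphi(Y)-\varphi^*\mid X]/T$. Applying (I4) to $Q/|Q|$ gives $I(X;Y)\le d/2+\log|Q|$.

The set $\Sigma$ lies in $O(A+1)$ grid hyperplanes. By (8), each contributes $O((T/v)^{(d-1)/2})=O(k^{(d-1)/2})$ to $|Q|$. Therefore, uniformly in $X$,
$$e^{I(X;Y)}\le e^\eta(2\pi v)^{-d/2}\mathcal Z(T)+O(k^{(d-1)/2})\le e^\eta(2k+3a)^{d/2}\,\Theta+O(k^{(d-1)/2}).$$
Let $k\to\infty$ and then $\eta\to0$. $\square$

### 7.3 Comparison with rectangular subdivision

Rectangular branch and bound replaces $G=k\|x\|^2$ on each sub-box by its concave envelope $\overline G$. The resulting underestimate $F-\overline G$ is that of the $\alpha$BB method [1] with $\alpha=k$. A box can be discarded only if $F-\overline G\ge\Phi^*-\varepsilon$ on it. We call such a box *discardable*.

**Theorem 7.2** *Assume the hypotheses of Theorem 7.1 and fix $\varepsilon>0$. For every sufficiently large $k$ and all $n\ge n_0(k)$, every cover of $[0,1]^{nd}$ by discardable sub-boxes for $P_k^n$ has at least $1.46^{nd}\,N(P_k^n,\varepsilon)$ members.*

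*Proof.* Since $\pi e/4>1.46^2$, we can fix $T$ with
$$(\pi e/4)^{d/2}(\pi T)^{-d/2}\mathcal Z(T)>1.46^d\,\Theta.$$
Let $X$ have independent blocks with the density used in (10), and let $s$ be as there. Suppose that the cover has $J$ members. Let $w\in\mathbb R^{nd}$ list the side lengths of the first member containing $X$, and put $S=\mathbb E\|w\|^2/n$.

At the centre of that box, $\overline G-G=k\|w\|^2/4$. The objective is $K'\sqrt n$-Lipschitz, where $K'$ is a Lipschitz constant of $\varphi$. Discardability therefore gives
$$kS/4\le s+K'\sqrt S+\varepsilon/n.$$
Thus $S\le(1+o(1))\,4s/k$ as $k\to\infty$, uniformly for $n\ge k$.

Conditioning on the box and using Jensen's inequality,
$$\mathsf h(X)\le\log J+\mathbb E\sum_j\log w_j\le\log J+\frac{nd}2\log\frac Sd.$$
Together with (10) this gives
$$J^{1/n}\ge(1-o(1))\Big(\frac{ek}{2T}\Big)^{d/2}\mathcal Z(T)=(1-o(1))\Big(\frac{\pi e}4\Big)^{d/2}\Big(\frac{2k}{\pi T}\Big)^{d/2}\mathcal Z(T).$$
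The assertion follows from Theorem 7.1 and Corollary 6.1. $\square$

This loss is analogous to that of scalar quantization against the rate-distortion bound [9].

## 8 Discussion and concluding remarks

Separable test problems are normally used to compare one solver with another. Corollary 6.1 supplies an absolute standard, namely the smallest base $e^{r^*}$ available to any method that relies only on convexity and on values in the box. For smooth blocks and large $k$, Theorem 7.1 separates the two causes of difficulty. The representation contributes $\sqrt{2k}$ per variable. The objective contributes $\Theta$ per block, and near-optimal local minima enter through the integral $\mathcal Z(T)$.

The results also distinguish finding a good point from guaranteeing its quality. A deterministic $\varepsilon$-method must evaluate $G$ at all $2^m$ vertices, since $G$ could otherwise be raised near an unseen vertex. The counts for 15 and 20 variables in [8, Table 3] are smaller than this, so they do not represent guarantees in the present model.

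Our analysis has three limits. It counts evaluations only: Step 1 is a finite search for which we claim no useful running time. It concerns methods that are not promised separability, since with that promise the blocks could be solved one at a time. Finally, although Theorem 4.1 holds for every DC program, the matching upper bound is proved only for block-separable programs and, at tolerances proportional to the dimension, for the chained programs of Corollary 6.2.

## References

[1] C.S. Adjiman, S. Dallwig, C.A. Floudas and A. Neumaier. A global optimization method, αBB, for general twice-differentiable constrained NLPs. I. Theoretical advances. *Computers and Chemical Engineering*, 22:1137–1158, 1998.

[2] F. Bachoc, T. Cesari and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977, 2021.

[3] T. Berger. *Rate Distortion Theory*. Prentice-Hall, 1971.

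[4] A. Blumer, A. Ehrenfeucht, D. Haussler and M.K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36:929–965, 1989.

[5] G. Debreu. Market equilibrium. *Proceedings of the National Academy of Sciences*, 42:876–878, 1956.

[6] K. Du and R.B. Kearfott. The cluster problem in multivariate global optimization. *Journal of Global Optimization*, 5:253–265, 1994.

[7] M.E. Dyer, Z. Füredi and C. McDiarmid. Volumes spanned by random points in the hypercube. *Random Structures and Algorithms*, 3:91–106, 1992.

[8] A. Ferrer, A. Bagirov and G. Beliakov. Solving DC programs using the cutting angle method. *Journal of Global Optimization*, 61:71–89, 2015.

[9] H. Gish and J.N. Pierce. Asymptotically efficient quantizing. *IEEE Transactions on Information Theory*, 14:676–683, 1968.

[10] P. Hansen, B. Jaumard and S.-H. Lu. On the number of iterations of Piyavskii's global optimization algorithm. *Mathematics of Operations Research*, 16:334–350, 1991.

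[11] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete and Computational Geometry*, 2:127–151, 1987.

[12] R. Horst and H. Tuy. *Global Optimization: Deterministic Approaches*. Springer, 1990.

[13] F.M. Pirani. DC decompositions and cutting-plane approximation: geometry and complexity. arXiv:2609.28319, 2026.

[14] F.M. Pirani and F. Ulus. Global solution algorithms for DC programming via polyhedral approximations of convex functions. *Journal of Global Optimization*, 93:335–357, 2025.

[15] Y. Polyanskiy and Y. Wu. *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

[16] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[17] C.E. Shannon. Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record*, Part 4, 142–163, 1959.

[18] A. Wechsung, S.D. Schaber and P.I. Barton. The cluster problem revisited. *Journal of Global Optimization*, 58:429–438, 2014.

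[19] R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.
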